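\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\setlist[enumerate]{itemsep=-.3ex,label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wij}{w_{i\leftarrow j}}
\newcommand{\trf}{\hat\tau_{\mathrm{RF}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

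\title{On a short proof that causal forests adapt to manifold data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{HFH} proved that a causal forest estimates the conditional average
treatment effect with mean squared error of order $n^{-2/(m+2)}$ when the
covariates lie on an unknown $m$-dimensional manifold. How much does one need
to know about the forest to see this? We give a short, self-contained proof.
The estimator is a difference of two convex combinations of nearby outcomes,
so it suffices to bound the sum of the squared coefficients. For honest trees
this takes a union bound. For extremely honest trees it takes the
Cauchy--Schwarz inequality and one inverse binomial moment. The same argument
gives their consistency theorem and, with the constants tracked, their central
limit theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

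Consider $n$ independent copies $(X_i,D_i,Y_i)$ of a triple $(X,D,Y)$, where
$X\in\R^d$ is a covariate, $D\in\{0,1\}$ is a treatment, and $Y=Y(D)$ is one
of two potential outcomes. We wish to estimate, at a given point $x$, the
conditional average treatment effect (CATE)
\[
\tau(x):=\E[Y(1)-Y(0)\mid X=x].
\]

Causal forests \citep{AI,WA} are a popular tool for this task. \citet{HFH},
henceforth HFH, studied a version that imputes the missing outcomes by the
forests of \citet{LH} and then smooths the imputed effects at scale $h^{1/2}$.
Their main result, Theorem 3.2, bounds its mean squared error (MSE) by a
multiple of $h+(nh^{m/2})^{-1}$ when $X$ lies on an $m$-dimensional manifold.
Their proof, the only one we know of, passes through a theory of doubly robust
estimators and rests on the following fact.
\begin{itemize}
\item[\bf (P)] {\bf Propensity property}: the total weight that the forest
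gives to an observation estimates the propensity odds at that observation.
\end{itemize}
Establishing {\bf (P)} takes a concentration bound for leaf counts and two
seven-term decompositions (HFH, Lemmas C.1, C.3 and C.4). Passing from there
to the MSE takes higher inverse moments of the kernel denominator and a
quantitative comparison of the manifold with its tangent space.

We prove the same bound without {\bf (P)}, from a fact that is much easier to
check.
\begin{itemize}
\item[\bf (S)] {\bf Square-sum property}: in each treatment group the
estimator is a convex combination of outcomes observed near $x$, and the
squares of the coefficients have a small sum.
\end{itemize}
Convexity bounds the bias surely. It also makes the estimator bounded, so that
Chebyshev's inequality deals with the denominator. The sum of squares is small
for one of two reasons. The honest trees of HFH have leaves so large that
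every coefficient coming from the forest is small. For their extremely honest
trees, the sum of squares for one tree is a binomial calculation, and
averaging $B$ trees grown on subsamples of size $s$ multiplies it by a factor
of order $s/n+1/B$.

The tools have a long history. Analyzing a local average through the size of
its weights goes back to \citet{Stone}, and the binomial calculation is
standard for partitioning estimates \citep[Chapter 4]{GKKW}. \citet{SBV} and
\citet{DS} used the fact that an observation influences only the trees whose
subsamples contain it, and the factor $s/n+1/B$ is familiar from complete and
incomplete U-statistics \citep{Hoeffding,Blom}. Rewriting an imputation
estimator in terms of the total weight of each observation follows
\citet{LH} and HFH. Adaptation of local methods to manifolds was shown by
\citet{BL} and \citet{Kpotufe}, among others; see \citet{BP} for a recent
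treatment of kernel smoothing. More recently, \citet{BLe} gave elementary
consistency proofs for honest regression forests, and \citet{BPS} obtained
pointwise rates for local averages over Vapnik--Chervonenkis classes. These
two papers concern regression rather than the two-stage estimator studied
here.

With these tools we obtain
\begin{itemize}
\item[(1)] the MSE theorem and the consistency theorem of HFH, under each of
their two honesty conditions and with some of their other hypotheses removed;
\item[(2)] their central limit theorem, by showing that the estimator is
asymptotically equivalent to a difference of two Nadaraya--Watson estimators.
\end{itemize}
The formula of HFH is undefined when it calls on an empty leaf. We complete it
in that case, and show that the choice of completion needs some care.

\medskip
\noindent{\bf Paper organization.} Section \ref{sec:setup} defines the
estimator, and Section \ref{sec:theory} states the results. Section
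\ref{sec:framework} isolates the part of the argument that does not involve
trees, and Section \ref{sec:disc} comments on its scope. The proofs are in the
appendix. The whole proof of the MSE theorem consists of Sections
\ref{pf:gen-mse}, \ref{pf:mse}, \ref{sec:pf-key}, \ref{pf:honest} and
\ref{pf:extreme}.

\section{Setup}\label{sec:setup}

Fix $x$, a kernel $K:[0,\infty)\to[0,\infty)$ and a tuning parameter $h>0$.
For $\omega\in\{0,1\}$, let $n_\omega$ be the number of units with
$D_i=\omega$, and put
\[
k(y):=K(h^{-1/2}\|y-x\|),\quad k_i:=k(X_i),\quad
N_\omega:=\sum_{i:D_i=\omega}k_i,\quad
\bar Y_\omega:=\frac1{N_\omega}\sum_{i:D_i=\omega}k_iY_i .
\]
Write $N:=N_0+N_1$. Throughout, $0/0:=0$.

The forest has $B$ rounds and subsample size $s\le n$. Given the data, the
subsamples $\cI_b^\omega$, for $b=1,\dots,B$ and $\omega\in\{0,1\}$, are
independent uniformly distributed $s$-element subsets of $\{i:D_i=\omega\}$.
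If $n_\omega<s$, we set $\cI_b^\omega=\emptyset$. Each subsample comes with a
tree $T_b^\omega$, which we identify with a finite measurable partition of the
covariate space into leaves. Let $L_b^\omega(y)$ be the leaf containing $y$.
For $L\in T_b^\omega$, let $|L|$ be the number of $j\in\cI_b^\omega$ with
$X_j\in L$, and call $L$ empty if $|L|=0$.

The forest weights are $\wij:=0$ if $D_i=D_j$, and
\begin{equation}\label{eq:w}
\wij:=\frac1B\sum_{b=1}^B
\frac{\ind\big(j\in\cI_b^\omega,\ X_j\in L_b^\omega(X_i)\big)}{|L_b^\omega(X_i)|}
\qquad\text{if }D_j=\omega\ne D_i .
\end{equation}
The imputed outcomes are
\begin{equation}\label{eq:impute}
\hat Y_i(D_i):=Y_i,\qquad
\hat Y_i(1-D_i):=\sum_j\wij Y_j+\Big(1-\sum_j\wij\Big)\bar Y_{1-D_i},
\end{equation}
and the causal forest estimator is
\begin{equation}\label{eq:est}
\trf(x):=\frac1N\sum_{i=1}^nk_i\big(\hat Y_i(1)-\hat Y_i(0)\big).
\end{equation}

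\begin{remark}\label{rem:empty}
Whenever the estimator in Theorems 3.1--3.3 of HFH is defined, it equals
\eqref{eq:est}. Indeed, those theorems set the regression adjustments to zero,
the factor $h^{-d/2}$ in their kernel cancels, and $\sum_j\wij=1$ when no leaf
used for unit $i$ is empty. HFH take this last identity for granted (their
Lemma C.2), although a partition drawn independently of the data can have
empty leaves. The last term of \eqref{eq:impute} covers that case: an empty
leaf in group $\omega$ returns $\bar Y_\omega$. Proposition \ref{prop:empty}
discusses other choices.
\end{remark}

\section{Theory}\label{sec:theory}

Assumptions \ref{a:causal}--\ref{a:lip} below are those of HFH with the same
numbers, slightly weakened in places. We write $a_n\lesssim b_n$ if
$a_n\le Cb_n$ for all large $n$. Constants never depend on $n$, on the unit,
or on the round. We begin with the distribution of the data.

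\begin{assumption}\label{a:causal}
\begin{enumerate}
\item The triples $(X_i,D_i,Y_i)$ are independent copies of $(X,D,Y(D))$.
\item Given $X$, the treatment $D$ is independent of $(Y(0),Y(1))$. For some
$\eta>0$ and both $\omega$, $e_\omega(y):=\Pr(D=\omega\mid X=y)\ge\eta$.
\item The potential outcomes are bounded, and
$\mu_\omega(y):=\E[Y\mid X=y,D=\omega]$ is continuous.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a:manifold}
\begin{enumerate}
\item The covariate $X$ takes values in an embedded $C^\infty$ submanifold
$\cM\subset\R^d$ of dimension $m\ge1$.
\item Its law $\zeta$ has compact support and a density $f$ with respect to
$m$-dimensional Hausdorff measure on $\cM$. On the support, $f$ lies between
two positive constants.
\item In every chart, the law $\zeta_\omega$ of $X$ given $D=\omega$ has a
locally Lipschitz Lebesgue density.
\end{enumerate}
\end{assumption}

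From now on, $x$ is an interior point of $\supp(\zeta)$ relative to $\cM$.

\begin{remark}
Assumption \ref{a:causal} gives $\tau=\mu_1-\mu_0$. With
$\pi_\omega:=\Pr(D=\omega)\ge\eta$, it also gives
\begin{equation}\label{eq:overlap}
\mathrm{d}\zeta_\omega=(e_\omega/\pi_\omega)\dd\zeta,\qquad\text{so that}\qquad
\eta\zeta\le\zeta_\omega\le\eta^{-1}\zeta .
\end{equation}
The density of $\zeta_\omega$ in a chart is $fe_\omega/\pi_\omega$ times a
smooth positive Jacobian. Hence $f$, $e_0$ and $e_1$ have versions that are
continuous and positive at $x$, and we use these versions.
\end{remark}

Next come the kernel and the forest.

\begin{assumption}\label{a:kernel}
\begin{enumerate}
\item The kernel $K$ is bounded and measurable, has bounded support, and
satisfies $c_K:=\int_{\R^m}K(\|t\|)\dd t>0$.
\item We have $h\to0$ and $\nu:=nh^{m/2}\to\infty$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a:forest}
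\begin{enumerate}
\item We have $s\to\infty$ and $n/B=O(1)$.
\item For some $\epsilon>0$ and $C<\infty$, almost surely every leaf $L$ has
$\diam(L\cap\cM)\le Ch^{1/2+\epsilon}$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Honest trees]\label{a:honest}
\begin{enumerate}
\item For some $\beta>0$, we have $s^3h^\beta\to\infty$ and
\[
\E\big[\,|L_b^\omega(X_j)|^{-\beta}\,\big|\,j\in\cI_b^\omega\big]
\lesssim s^{-2-\beta/2}.
\]
\item Given the covariates, the treatments and the subsamples, the trees are
independent of the outcomes.
\end{enumerate}
\end{assumption}

\begin{assumption}[Extremely honest trees]\label{a:extreme}
\begin{enumerate}
\item Uniformly over $\zeta$-almost all $y$, we have
$\E[1/\zeta_\omega(L_b^\omega(y))]\lesssim sh^{2\epsilon}$.
\item The trees are independent of the data and the subsamples.
\end{enumerate}
\end{assumption}

\begin{remark}
HFH treat units and rounds as exchangeable and state the two leaf conditions
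for unit $1$. Their form of Assumption \ref{a:honest}(i) also conditions on
$X_1$ and the treatments, and has the extra factor
$(\log s)^{-\beta/2}h^{(2+\beta)\epsilon}=o(1)$ on the right, so it implies
ours. Their form of Assumption \ref{a:extreme}(i) reduces to ours by
Assumption \ref{a:extreme}(ii).
\end{remark}

\begin{theorem}[Consistency]\label{thm:cons}
Under Assumptions \ref{a:causal}--\ref{a:forest} and either Assumption
\ref{a:honest} or Assumption \ref{a:extreme}(ii), $\trf(x)\to\tau(x)$ in mean
square, and hence in probability.
\end{theorem}

A rate requires a modulus of continuity.

\begin{assumption}\label{a:lip}
The functions $\mu_0$ and $\mu_1$ are Lipschitz on $\supp(\zeta)$.
\end{assumption}

\begin{theorem}[MSE]\label{thm:mse}
Under Assumptions \ref{a:causal}--\ref{a:forest}, \ref{a:lip} and either
Assumption \ref{a:honest} or Assumption \ref{a:extreme}(ii),
\[
\E\big[(\trf(x)-\tau(x))^2\big]\lesssim h+\frac1{nh^{m/2}} .
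\]
In particular, for extremely honest trees and $h$ of order $n^{-2/(m+2)}$, the
MSE is $O(n^{-2/(m+2)})$.
\end{theorem}

This is the main theorem of HFH. They assume in addition that $K$ is Lipschitz
and bounded away from zero on its support, and they use both parts of
Assumption \ref{a:extreme}. We need part (i) only for the limit law, together
with one more condition.

\begin{assumption}\label{a:var}
The functions $\sigma_\omega^2(y):=\Var(Y\mid X=y,D=\omega)$ are continuous at
$x$.
\end{assumption}

\begin{theorem}[Central limit theorem]\label{thm:clt}
Suppose that Assumptions \ref{a:causal}--\ref{a:forest} and
\ref{a:extreme}--\ref{a:var} hold and that $\nu h\to0$. Then
$\trf(x)=\bar Y_1-\bar Y_0+o_\Pr(\nu^{-1/2})$, and
$\sqrt\nu\,(\trf(x)-\tau(x))$ converges in law to $\mathcal N(0,\Sigma(x))$,
where
\[
\Sigma(x):=\frac1{c_K^2f(x)}
\Big(\frac{\sigma_1^2(x)}{e_1(x)}+\frac{\sigma_0^2(x)}{e_0(x)}\Big)
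\int_{\R^m}K^2(\|t\|)\dd t .
\]
\end{theorem}

We close with a complement to Remark \ref{rem:empty}, which the proofs of the
theorems do not use. Part (i) covers, for example, trees that are fixed in
advance. Part (ii) explains why we do not let empty leaves return zero; the
bias caused by that convention is known for other forests \citep{ABS}.

\begin{proposition}[Empty leaves]\label{prop:empty}
\begin{enumerate}
\item Suppose that $s\le\eta n/2$ and that Assumption \ref{a:extreme} holds
with an almost sure bound in place of the bound on the expectation. Then
Theorems \ref{thm:cons}--\ref{thm:clt} remain true if empty leaves return
arbitrary uniformly bounded values.
\item If empty leaves return zero, the bound of Theorem \ref{thm:mse} can fail
under Assumptions \ref{a:causal}--\ref{a:forest}, \ref{a:extreme} and
\ref{a:lip}, even with the box kernel and $\epsilon<1/(m+2)$.
\end{enumerate}
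\end{proposition}

\section{A general framework}\label{sec:framework}

Let $\hat\tau_w(x)$ be defined by \eqref{eq:impute} and \eqref{eq:est} for any
weights of the following kind.

\begin{assumption}\label{a:w}
\begin{enumerate}
\item The weights are nonnegative, and $\sum_j\wij\le1$ for every $i$.
\item For some constant $C_0$, we have $\wij=0$ unless $D_i\ne D_j$ and
$\|X_i-X_j\|\le C_0h^{1/2}$.
\item Given the covariates and the treatments, the weights are independent of
the outcomes.
\end{enumerate}
\end{assumption}

Put $R:=C_0+\sup\supp(K)$. The error is governed by the oscillation of the
regression functions near $x$ and by the total weight of each observation:
\[
\delta_n:=\max_\omega\sup_{y\in\supp(\zeta),\ \|y-x\|\le Rh^{1/2}}
|\mu_\omega(y)-\mu_\omega(x)|,
\qquad W_j:=\sum_ik_i\wij .
\]

\begin{theorem}[MSE of $\hat\tau_w(x)$]\label{thm:gen-mse}
Under Assumptions \ref{a:causal}--\ref{a:kernel} and \ref{a:w},
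\[
\E\big[(\hat\tau_w(x)-\tau(x))^2\big]\lesssim\delta_n^2+\frac1\nu+
\min\Big\{\E\max_{i,j}\wij,\ \frac1{\nu^2}\E\sum_jW_j^2\Big\}.
\]
\end{theorem}

A limit law follows if, within each group, $W_j$ is nearly proportional to
$k_j$.

\begin{theorem}[Central limit theorem of $\hat\tau_w(x)$]\label{thm:gen-clt}
Suppose that Assumptions \ref{a:causal}--\ref{a:kernel}, \ref{a:lip},
\ref{a:var} and \ref{a:w} hold, that $\nu h\to0$, and that for some random
variables $\rho_0,\rho_1$, which may depend on $n$,
\begin{equation}\label{eq:prop}
\sum_j(W_j-\rho_{D_j}k_j)^2=o_\Pr(\nu).
\end{equation}
Then both conclusions of Theorem \ref{thm:clt} hold for $\hat\tau_w(x)$.
\end{theorem}

\section{Discussions}\label{sec:disc}

The proof locates the source of the adaptation. The manifold enters only
through the kernel mass near $x$, which is of order $\nu$. The final smoothing
step supplies the rate, and the forest only has to keep its weights local and
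spread out. For extremely honest trees, the proof of Theorem \ref{thm:mse}
uses no more of Assumption \ref{a:forest} than $n/(sB)=O(1)$ and leaf
diameters $O(h^{1/2})$. For honest trees, it relies on the condition
$s^3h^\beta\to\infty$ of HFH, and it needs no restriction on the shape of the
leaves.

Like HFH, we assume the diameter bound and do not derive it from a splitting
rule. Their Section 4 also treats signed weights and fitted regression
adjustments. Those results are not needed here, and we do not reprove them.

\appendix

\section{Key lemmas}\label{sec:key}

\begin{lemma}\label{lem:geom}
Suppose that Assumptions \ref{a:causal} and \ref{a:manifold} hold. Let
$\phi:[0,\infty)\to\R$ and $g:\cM\to\R$ be bounded and measurable, with $\phi$
of bounded support and $g$ continuous at $x$. Then, as $h\to0$,
\[
h^{-m/2}\,\E\big[\phi(h^{-1/2}\|X-x\|)\,g(X)\big]\to
f(x)g(x)\int_{\R^m}\phi(\|t\|)\dd t .
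\]
\end{lemma}

\begin{lemma}\label{lem:bin}
Let $Z$ be binomial with parameters $s$ and $p>0$, and put
$\gamma_s(p):=\E[\ind(Z>0)/Z]\le1$. Then $sp\,\gamma_s(p)\le2$ and
$sp\,\gamma_s(p)\le1+3/(sp)$.
\end{lemma}

\section{Proofs in Section \ref{sec:framework}}

\subsection{Proof of Theorem \ref{thm:gen-mse}}\label{pf:gen-mse}

\begin{proof}
{\bf Step 1: the denominators.} By Lemma \ref{lem:geom},
\begin{equation}\label{eq:N}
\E N_\omega/\nu\to c_\omega:=c_Kf(x)e_\omega(x)>0,\qquad
\Var N_\omega\le\|K\|_\infty\E N_\omega\lesssim\nu .
\end{equation}
By Chebyshev's inequality, the event
$G:=\{N_\omega\ge c_\omega\nu/2\text{ for }\omega=0,1\}$ fails with
probability $O(1/\nu)$. Since $|\hat\tau_w(x)|\le2\max_i|Y_i|$ is bounded, the
complement of $G$ contributes $O(1/\nu)$ to the MSE.

{\bf Step 2: the bias.} On $G$, collecting the coefficient of each outcome in
\eqref{eq:impute} gives
\begin{equation}\label{eq:a}
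\frac1N\sum_ik_i\hat Y_i(\omega)=\sum_{j:D_j=\omega}a_jY_j,\qquad
a_j:=\frac{W_j}N+\Big(1-\sum_{l:D_l=\omega}\frac{W_l}N\Big)\frac{k_j}{N_\omega}.
\end{equation}
Since $\sum_lW_l\le N$, the $a_j$ are nonnegative. They sum to one in each
group, and they vanish unless $\|X_j-x\|\le Rh^{1/2}$. With
$U_j:=Y_j-\mu_{D_j}(X_j)$, it follows that
\begin{equation}\label{eq:bias}
\Big|\hat\tau_w(x)-\tau(x)-\sum_j(2D_j-1)a_jU_j\Big|\le2\delta_n
\qquad\text{on }G.
\end{equation}

{\bf Step 3: the variance.} Given the covariates, treatments and weights, the
$U_j$ are independent, centered and bounded. The sum in \eqref{eq:bias}
therefore has conditional second moment at most $C\sum_ja_j^2$. On $G$,
\[
\sum_ja_j^2\le\frac2{N^2}\sum_jW_j^2+2\sum_\omega\frac{\|K\|_\infty}{N_\omega}
\lesssim\frac1{N^2}\sum_jW_j^2+\frac1\nu .
\]
The first term on the right is at most $C\nu^{-2}\sum_jW_j^2$. It is also at
most $\max_{i,j}\wij$, because $\max_jW_j\le N\max_{i,j}\wij$ and
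$\sum_jW_j\le N$. Taking expectations finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gen-clt}}

\begin{proof}
We may work on $G$, whose probability tends to one. Put
$V_j:=W_j-\rho_{D_j}k_j$. For $D_j=\omega$, \eqref{eq:a} gives
\[
a_j-\frac{k_j}{N_\omega}
=\frac1N\Big(V_j-\frac{k_j}{N_\omega}\sum_{l:D_l=\omega}V_l\Big),
\]
as the terms containing $\rho_\omega$ cancel. Only units within $Rh^{1/2}$ of
$x$ can have $V_l\ne0$, and by Lemma \ref{lem:geom} there are $O_\Pr(\nu)$ of
them. So \eqref{eq:prop} and the Cauchy--Schwarz inequality give
$\sum_l|V_l|=o_\Pr(\nu)$. Since $\sum_j(k_j/N_{D_j})^2\lesssim1/\nu$, we get
$\sum_j(a_j-k_j/N_{D_j})^2=o_\Pr(1/\nu)$.

By the conditional second moment bound of Step 3, replacing $a_j$ with
$k_j/N_{D_j}$ changes the sum in \eqref{eq:bias} by $o_\Pr(\nu^{-1/2})$. Also
$\delta_n\lesssim h^{1/2}=o(\nu^{-1/2})$. Hence
\[
\sqrt\nu\,(\hat\tau_w(x)-\tau(x))
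=\frac\nu{N_1}Z_1-\frac\nu{N_0}Z_0+o_\Pr(1),\qquad
Z_\omega:=\nu^{-1/2}\sum_{j:D_j=\omega}k_jU_j .
\]
The estimator $\bar Y_1-\bar Y_0$ is the case $w\equiv0$ and has the same
expansion, which proves the first conclusion.

By \eqref{eq:N}, $N_\omega/\nu\to c_\omega$ in probability. By Lemma
\ref{lem:geom},
$\E Z_\omega^2\to f(x)e_\omega(x)\sigma_\omega^2(x)\int K^2(\|t\|)\dd t$. The
right side above is thus $Z_1/c_1-Z_0/c_0+o_\Pr(1)$. The leading term is a sum
of $n$ independent centered variables, each bounded by $C\nu^{-1/2}\to0$. Its
variance tends to $\Sigma(x)$, because $\E[Z_0Z_1]=0$. Lindeberg's theorem
gives the second conclusion; if $\Sigma(x)=0$, Chebyshev's inequality does.
\end{proof}

\section{Proofs in Section \ref{sec:theory}}\label{sec:pf-theory}

The forest weights \eqref{eq:w} satisfy Assumption \ref{a:w}. Part (i) holds
by construction, part (ii) by the diameter bound, and part (iii) by either
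form of honesty.

\subsection{Proofs of Theorems \ref{thm:cons} and \ref{thm:mse}}\label{pf:mse}

\begin{lemma}\label{lem:honest}
If $s\to\infty$ and Assumption \ref{a:honest}(i) holds, then
$\E\max_{i,j}\wij=o(h)$.
\end{lemma}

\begin{lemma}\label{lem:extreme}
Under Assumptions \ref{a:causal} and \ref{a:extreme}(ii),
\[
\E\sum_jW_j^2\le C_\eta\Big(1+\frac n{sB}\Big)\,n\int k^2\dd\zeta ,
\]
where $C_\eta$ depends only on $\eta$. Here $k$ may be any bounded measurable
function, of either sign.
\end{lemma}

\begin{proof}[Proof of Theorems \ref{thm:cons} and \ref{thm:mse}]
Lemma \ref{lem:geom} gives $n\int k^2\dd\zeta\lesssim\nu$. The minimum in
Theorem \ref{thm:gen-mse} is therefore $o(h)$ for honest trees and $O(1/\nu)$
for extremely honest trees. In both cases the MSE is $O(\delta_n^2+h+1/\nu)$.
Continuity of $\mu_\omega$ gives $\delta_n\to0$, and Assumption \ref{a:lip}
gives $\delta_n^2\lesssim h$.
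\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}

The theorem follows from Theorem \ref{thm:gen-clt} and the next lemma, which
is a form of {\bf (P)}.

\begin{lemma}\label{lem:sharp}
Under Assumptions \ref{a:causal}--\ref{a:forest} and \ref{a:extreme},
condition \eqref{eq:prop} holds with
$\rho_\omega=\ind(n_\omega\ge s)\,e_{1-\omega}(x)/e_\omega(x)$.
\end{lemma}

\subsection{Proof of Proposition \ref{prop:empty}}

\begin{proof}
Put $\Delta_\omega:=\sum_{i:D_i=\omega}k_i(1-\sum_j\wij)$.

(i) The change of convention moves the estimator by at most $C\Delta$, where
$\Delta:=(\Delta_0+\Delta_1)/N\in[0,1]$. The event
$G':=G\cap\{n_0,n_1\ge s\}$ fails with probability $O(1/\nu)$, by Chebyshev's
inequality. Given $X_i$ and treatments with $n_0,n_1\ge s$, each leaf used for
unit $i$ is empty with probability at most $\exp(-ch^{-2\epsilon})=o(h)$, for
some $c>0$. Hence $\E[\Delta^2\ind_{G'}]\le\E[\Delta\ind_{G'}]=o(h)$. So
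$\E\Delta^2\lesssim h+1/\nu$, and $\Delta=o_\Pr(\nu^{-1/2})$ if $\nu h\to0$.

(ii) Let $X$ be uniform on the unit circle, with $e_1\equiv1/2$, $Y(1)=1$ and
$Y(0)=0$. Take the box kernel, $h=n^{-2/3}$, $s=\lfloor n/4\rfloor$, $B=n$ and
$\epsilon=1/8$. Independently of everything else, let each tree cut the circle
into $s$ equal arcs with probability $h^{1/4}$, and into
$\lceil h^{-5/8}\rceil$ equal arcs otherwise. All leaves have diameter
$O(h^{5/8})$, and the expectation in Assumption \ref{a:extreme}(i) is at most
$sh^{1/4}+\lceil h^{-5/8}\rceil\lesssim sh^{1/4}$. So the assumptions hold.

When empty leaves return zero, the estimator $\tilde\tau$ satisfies
$N|\tilde\tau-\tau(x)|=\Delta_0$. Each leaf used for a control unit is empty
with conditional probability at least $h^{1/4}(1-1/s)^s$, so
$\E\Delta_0\gtrsim\nu h^{1/4}$. By the Cauchy--Schwarz inequality and
\eqref{eq:N}, the MSE is at least
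$(\E\Delta_0)^2/\E N^2\gtrsim h^{1/2}=n^{-1/3}$, whereas
$h+1/\nu=2n^{-2/3}$.
\end{proof}

\section{Proofs of lemmas in Section \ref{sec:key}}\label{sec:pf-key}

\subsection{Proof of Lemma \ref{lem:geom}}

\begin{proof}
We use coordinates in which the distance to $x$ is exactly the Euclidean norm.
Their existence is the Morse lemma \citep[Lemma 2.2]{Milnor} for
$y\mapsto\|y-x\|^2$, a device familiar from Laplace's method. Here is a direct
construction.

Let $\varphi$ be a smooth parametrization of a neighborhood of $x$ in $\cM$,
with $\varphi(0)=x$. Then $\varphi(u)-x=A(u)u$, where
$A(u):=\int_0^1\varphi'(tu)\dd t$ has rank $m$ near $0$. The map
$u\mapsto(A(u)^\top A(u))^{1/2}u$ is smooth near $0$, has an invertible
derivative at $0$, and has norm $\|\varphi(u)-x\|$. After composing $\varphi$
with the local inverse of this map, we have $\|\varphi(u)-x\|=\|u\|$. Then
$\varphi'(0)$ is an isometry, so the Jacobian
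$J:=\det((\varphi')^\top\varphi')^{1/2}$ has $J(0)=1$.

For small $h$, the substitution $y=\varphi(h^{1/2}t)$ turns the left side of
the lemma into
\[
\int\phi(\|t\|)\,(fg)\big(\varphi(h^{1/2}t)\big)\,J(h^{1/2}t)\dd t ,
\]
where $t$ ranges over a fixed ball. Dominated convergence gives the claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:bin}}

\begin{proof}
The identity $\binom sz/(z+1)=\binom{s+1}{z+1}/(s+1)$, used once and twice,
gives
\[
\E\frac1{Z+1}\le\frac1{sp},\qquad \E\frac1{(Z+1)(Z+2)}\le\frac1{(sp)^2}.
\]
For $z\ge1$ we have $\frac1z\le\frac2{z+1}$ and
$\frac1z\le\frac1{z+1}+\frac3{(z+1)(z+2)}$, and the two bounds follow.
\end{proof}

\section{Proofs of lemmas in Section \ref{sec:pf-theory}}

\subsection{Proof of Lemma \ref{lem:honest}}\label{pf:honest}

\begin{proof}
No leaf count exceeds $s$, so Assumption \ref{a:honest}(i) forces
$s^{-\beta}\lesssim s^{-2-\beta/2}$, that is, $\beta\ge4$. Let
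$\ell_b^\omega$ be the smallest positive leaf count of $T_b^\omega$, or
$\infty$ if there is none. Then
\[
\E\big[(\ell_b^\omega)^{-\beta}\big]
\le\E\sum_{j\in\cI_b^\omega}|L_b^\omega(X_j)|^{-\beta}
\lesssim s^{-1-\beta/2}\le s^{-3}=o(h^\beta).
\]
By Jensen's inequality, $\E[1/\ell_b^\omega]=o(h)$ uniformly in $b$. Finally,
\eqref{eq:w} gives $\max_{i,j}\wij\le B^{-1}\sum_b(1/\ell_b^0+1/\ell_b^1)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:extreme}}\label{pf:extreme}

\begin{proof}
By symmetry, it suffices to bound the sum over treated units. This sum
vanishes if $n_1<s$, so suppose that $n_1\ge s$. Let $\E'$ denote expectation
given the treatments and the trees. Under $\E'$, the covariates and the
subsamples are all independent, and $X_i$ has law $\zeta_{D_i}$. Leaves of
zero mass can be ignored. For $D_j=1$, write
\[
W_j=\frac1B\sum_bW_{jb},\qquad
W_{jb}:=\frac{\ind(j\in\cI_b^1)\,S(L_b^1(X_j))}{|L_b^1(X_j)|},\qquad
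S(L):=\sum_{i:D_i=0}k_i\ind(X_i\in L).
\]

{\bf Step 1: from the forest to one tree.} Since $W_{jb}=0$ unless
$j\in\cI_b^1$, the Cauchy--Schwarz inequality gives
\[
W_j^2\le\Big(\frac1B\sum_{b'}\ind(j\in\cI_{b'}^1)\Big)
\Big(\frac1B\sum_bW_{jb}^2\Big).
\]
For $b'\ne b$, the event $\{j\in\cI_{b'}^1\}$ has probability $s/n_1$ and is
independent of $W_{jb}$. Hence
$\E'W_j^2\le(s/n_1+1/B)\,B^{-1}\sum_b\E'W_{jb}^2$.

{\bf Step 2: one tree.} Grouping the units by leaf gives
\[
\sum_{j:D_j=1}W_{jb}^2=\sum_{L\in T_b^1}S(L)^2\,\frac{\ind(|L|>0)}{|L|}.
\]
The count $|L|$ is binomial with parameters $s$ and $\zeta_1(L)$. It is
independent of $S(L)$, which involves only control units. Moreover,
\[
\E'S(L)^2\le n_0\int_Lk^2\dd\zeta_0+\Big(n_0\int_Lk\dd\zeta_0\Big)^2
\le\big(1+n_0\zeta_0(L)\big)\,n_0\int_Lk^2\dd\zeta_0 .
\]
The two steps together give
\begin{equation}\label{eq:key}
\E'\sum_{j:D_j=1}W_j^2\le\frac{n_0}B\sum_b\int F(L_b^1(y))\,k(y)^2\dd\zeta_0(y),
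\end{equation}
where
\[
F(L):=\Big(\frac s{n_1}+\frac1B\Big)\big(1+n_0\zeta_0(L)\big)\,\gamma_s(\zeta_1(L)).
\]
By Lemma \ref{lem:bin} and \eqref{eq:overlap}, the product of the last two
factors is at most $1+2n/(\eta^2s)\le3n/(\eta^2s)$. So
$F\le3\eta^{-2}(n/n_1+n/(sB))$. It remains to use
$n_0\zeta_0\le\eta^{-1}n\zeta$ and
$\E[\ind(n_1>0)\,n/n_1]=n\gamma_n(\pi_1)\le2/\eta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sharp}}

\begin{proof}
Again we consider only treated units. Put $\rho:=e_0(x)/e_1(x)$ and
$H:=\{n_1\ge s,\ |n_1/n-\pi_1|\le n^{-1/3}\}$. The treated part of the sum in
\eqref{eq:prop} vanishes if $n_1<s$, and the second condition in $H$ holds
with probability tending to one. So it suffices to prove that
\[
\Gamma(K):=\limsup_{n\to\infty}\frac1\nu\,
\E\Big[\ind_H\sum_{j:D_j=1}(W_j-\rho k_j)^2\Big]=0 .
\]
Since $W_j-\rho k_j$ is linear in $K$, Lemmas \ref{lem:extreme} and
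\ref{lem:geom} give
$\Gamma(K)\le2\Gamma(\tilde K)+C\int(K-\tilde K)^2(\|t\|)\dd t$ for every
continuous $\tilde K\ge0$ of bounded support, with $C$ independent of
$\tilde K$. The integral can be made arbitrarily small. As in \citet{Stone},
we may therefore assume that $K$ is uniformly continuous.

Let $\E_D$ denote expectation given the treatments. All estimates below are
uniform on $H$. Put $Q:=\nu f(x)e_0(x)\int K^2(\|t\|)\dd t$. By Lemma
\ref{lem:geom} and \eqref{eq:overlap},
\begin{equation}\label{eq:Q}
n_0\int k^2\dd\zeta_0=Q+o(\nu),\qquad
\E_D\sum_{j:D_j=1}k_j^2=Q/\rho+o(\nu),\qquad \E_DN_0=O(\nu).
\end{equation}
Put $\lambda(L):=s\zeta_1(L)$. By Assumption \ref{a:extreme}(i),
\begin{equation}\label{eq:lambda}
\E_D\big[1/\lambda(L_b^1(y))\big]=o(1)
\quad\text{uniformly in $b$ and in almost all $y$.}
\end{equation}
We now expand the square in $\Gamma(K)$.

{\bf The square term.} If a leaf $L$ contributes to \eqref{eq:key}, then
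$L\cap\cM$ lies within $O(h^{1/2})$ of $x$. By \eqref{eq:overlap} and the
continuity of $e_0$ and $e_1$ at $x$, we have
$n_0\zeta_0(L)=(\rho+o(1))\,n_1\zeta_1(L)$ uniformly over such leaves. Also
$1/B=o(s/n_1)$ and $s\le n_1$. Lemma \ref{lem:bin} then gives
\[
F(L)\le(1+o(1))\big(1+\rho\lambda(L)\big)\gamma_s(\zeta_1(L))
\le(1+o(1))\Big(\rho+\frac{2+3\rho}{\lambda(L)}\Big).
\]
By \eqref{eq:key}--\eqref{eq:lambda}, $\E_D\sum_{j:D_j=1}W_j^2\le\rho Q+o(\nu)$.

{\bf The cross term.} If $\wij>0$, then $\|X_i-X_j\|\le Ch^{1/2+\epsilon}$,
and so $k_j\ge k_i-o(1)$ by uniform continuity. Hence
\[
\sum_{j:D_j=1}W_jk_j=\sum_{i:D_i=0}k_i\sum_j\wij k_j
\ge\sum_{i:D_i=0}k_i^2\sum_j\wij-o(1)N_0 .
\]
Here $\sum_j\wij$ is the fraction of rounds in which $L_b^1(X_i)$ is not
empty. Given the treatments, the trees and the control covariates, a leaf $L$
is empty with probability $(1-\lambda(L)/s)^s\le1/\lambda(L)$. By \eqref{eq:Q}
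and \eqref{eq:lambda}, $\E_D\sum_{j:D_j=1}W_jk_j\ge Q-o(\nu)$.

Altogether,
\[
\E_D\sum_{j:D_j=1}(W_j-\rho k_j)^2\le\rho Q-2\rho Q+\rho Q+o(\nu)=o(\nu).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arnould et~al.(2022)]{ABS}
Arnould, L., Boyer, C., and Scornet, E. (2022).
Is interpolation benign for random forest regression? arXiv:2202.03688.

\bibitem[Athey and Imbens(2016)]{AI}
Athey, S. and Imbens, G. (2016).
Recursive partitioning for heterogeneous causal effects.
\emph{Proceedings of the National Academy of Sciences}, 113:7353--7360.

\bibitem[Bae and Polonik(2026)]{BP}
Bae, E. and Polonik, W. (2026).
Kernel smoothing on manifolds. arXiv:2601.16777.

\bibitem[Bettinger et~al.(2026)]{BPS}
Bettinger, J., Portier, F., and Saumard, A. (2026).
Revisiting local regression: shape regularity, uniform rates, and the limits
of random splits. arXiv:2606.28641.

\bibitem[Bickel and Li(2007)]{BL}
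Bickel, P.~J. and Li, B. (2007).
Local polynomial regression on unknown manifolds.
\emph{IMS Lecture Notes--Monograph Series}, 54:177--186.

\bibitem[Bladt and Lemvig(2026)]{BLe}
Bladt, M. and Lemvig, R.~F. (2026).
Consistency of honest decision trees and random forests. arXiv:2601.14991.

\bibitem[Blom(1976)]{Blom}
Blom, G. (1976).
Some properties of incomplete U-statistics. \emph{Biometrika}, 63:573--580.

\bibitem[Duroux and Scornet(2016)]{DS}
Duroux, R. and Scornet, E. (2016).
Impact of subsampling and pruning on random forests. arXiv:1603.04261.

\bibitem[Gy\"orfi et~al.(2002)]{GKKW}
Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. (2002).
\emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

\bibitem[Hoeffding(1948)]{Hoeffding}
Hoeffding, W. (1948).
A class of statistics with asymptotically normal distribution.
\emph{Annals of Mathematical Statistics}, 19:293--325.

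\bibitem[Huo et~al.(2023)]{HFH}
Huo, Y., Fan, Y., and Han, F. (2023).
On the adaptation of causal forests to manifold data. arXiv:2311.16486.

\bibitem[Kpotufe(2011)]{Kpotufe}
Kpotufe, S. (2011).
$k$-NN regression adapts to local intrinsic dimension.
\emph{Advances in Neural Information Processing Systems}, 24.

\bibitem[Lin and Han(2022)]{LH}
Lin, Z. and Han, F. (2022).
On regression-adjusted imputation estimators of the average treatment effect.
arXiv:2212.05424.

\bibitem[Milnor(1963)]{Milnor}
Milnor, J. (1963). \emph{Morse Theory}. Princeton University Press.

\bibitem[Scornet et~al.(2015)]{SBV}
Scornet, E., Biau, G., and Vert, J.-P. (2015).
Consistency of random forests. \emph{Annals of Statistics}, 43:1716--1741.

\bibitem[Stone(1977)]{Stone}
Stone, C.~J. (1977).
Consistent nonparametric regression. \emph{Annals of Statistics}, 5:595--620.

\bibitem[Wager and Athey(2018)]{WA}
Wager, S. and Athey, S. (2018).
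Estimation and inference of heterogeneous treatment effects using random
forests. \emph{Journal of the American Statistical Association},
113:1228--1242.

\end{thebibliography}

\end{document}
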